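# ON THE SECOND CURSE OF DIMENSIONALITY FOR DIFFUSIONS WITH RATIONAL DRIFT AND DIFFUSION MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel estimates of a recurrent diffusion converge at a rate set by its occupation time. Bandi and Moloche regard the deterioration of this quantity with the dimension as a second curse of dimensionality. We ask how severe it can be when the drift and the diffusion matrix are bounded rational functions and the diffusion matrix is positive definite everywhere, though not necessarily uniformly. In dimension one, the expected occupation time of a recurrent model grows at least like $\log T$. In every dimension $d\ge3$ there is no such floor. One explicit one-parameter family realizes, up to constants, every nondecreasing unbounded rate $\psi$ with $\psi(T^2)=O(\psi(T))$. This yields arbitrarily slow minimax lower bounds for the drift and the diffusion matrix. For a residual set of parameters, the process is recurrent but obeys no Darling–Kac law. Finally, for $d\ge 3$, no algorithm decides whether a model of this kind is recurrent. The planar case is left open.

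*Keywords:* Harris recurrence, Multivariate diffusion processes, Double curse of dimensionality, Minimax lower bounds, Undecidability.

## 1 Introduction

Nonparametric estimation of a diffusion does not require stationarity. Bandi and Phillips (2003) showed this for scalar processes. Bandi and Moloche (2008), BM henceforth, developed kernel methods for Harris recurrent systems in $\mathbb R^d$. The variance of their drift estimator is inversely proportional to two factors: the $d$-th power of the bandwidth and an estimated occupation density. The first produces the usual curse of dimensionality. BM point out that the other produces a second curse. It grows like $\sqrt T$ for Brownian motion on the line, but like $\log T$ in the plane. They leave its growth unquantified in general (their Remark 13).

This paper asks how far their theory can be improved by quantifying that growth. The question is only meaningful for a restricted class of models. With arbitrary smooth coefficients, a suitable scale function makes the occupation time grow as slowly as one wishes already on the line, and dimension plays no role. We therefore take the coefficients to be bounded rational functions, with a diffusion matrix that is positive definite at every point. This class contains Brownian motion and the null recurrent model with drift $\vartheta x/(1+x^2)$ of Höpfner and Kutoyants (2003). It also contains the example in footnote 1 of BM when its diffusion matrix is constant.

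In this class the dimension is decisive. A recurrent scalar model has expected occupation time at least of order $\log T$, and recurrence can be read off the coefficients. For each $d\ge3$ we obtain three results.

First, a single family with one real parameter contains recurrent processes with any prescribed slow occupation rate. Examples are $\log\log T$, any further iterate of the logarithm, and rates slower than all of these. For a residual set of parameters, the process is recurrent and its occupation time has no regularly varying normalization.

Second, the slow rates bind every estimator, even when the path is observed continuously. They do so even when only one real coefficient of a rational drift is unknown.

Third, recurrence is algorithmically undecidable. Among recurrent models, the span needed to accumulate a given occupation time is not bounded by any computable function of the size of the model.

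The obstacle to such results is that rational functions do not oscillate at infinity. A differential equation can generate oscillations from exact initial conditions, but nondegenerate noise erases initial conditions. We use interference instead. The process travels quickly along spirals and receives several small displacements on the way, which reinforce or cancel according to how much the spiral turns between them. In this way a rational model in three dimensions imitates a scalar diffusion whose scale density involves any prescribed trigonometric sum with polynomial phases and even modulus.

Previous work gives convergence rates in terms of the occupation time but does not say how slowly it can grow in algebraic models. See Delattre and Hoffmann (2002) and Loukianova and Loukianov (2008) for scalar processes, and Löcherbach and Loukianova (2008) for multivariate ones. Höpfner and Löcherbach (2003) characterize the processes for which limit laws of Darling–Kac type hold. For deterministic systems, Basu, Bose and Vijayaraghavan (1937) used two nearly resonant frequencies to defeat growth bounds for algebraic differential equations, and our family borrows that idea. Graça, Buescu and Campagnolo (2008) and Bournez and Pouly (2020) prove undecidability and universality for polynomial differential equations with exact initial data. Gamarnik (2002) proves that stability is undecidable for constrained random walks, whose transitions may be deterministic. Encoding Diophantine equations by sines goes back to Richardson (1968); see also Laczkovich (2003). Their one-variable encodings use nested sines, which we must avoid. We know of no earlier universality or undecidability result for elliptic diffusions with algebraic coefficients.

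Section 2 describes the models. Section 3 relates recurrence to resistance and treats the scalar case. Section 4 contains the construction and Section 5 its consequences. Section 6 concludes, and all proofs are in the Appendix. The positive constants $c$ and $C$ may depend on the model and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$. The ball of radius $R$ about the origin is $B_R$. For real $t$, $\|t\|$ is the distance to the nearest integer.

## 2 Description of the model

Consider

$$dX_t=\mu(X_t)\,dt+a(X_t)^{1/2}\,dW_t,\qquad X_0=0, \tag{1}$$

where $W$ is a $d$-dimensional Brownian motion. We call (1) a **rational model** if the entries of $\mu$ and $a$ are bounded rational functions whose denominators have no real zeros, and $a(x)$ is symmetric and positive definite for every $x$. Such a model satisfies the local Lipschitz and linear growth conditions in Assumption 1(a) of BM. It is **defined over $\mathbb Q$** if all numerators and denominators have coefficients in $\mathbb Q$.

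We measure occupation by

$$L_T=\int_0^TK(X_t)\,dt,\qquad v(T)=\mathbf E L_T,\qquad K(x)=(1-|x|^2)_+ .$$

Under Harris recurrence, the ratio limit theorem shows that any other nonnegative, nonzero, continuous kernel with compact support gives the same $L_T$ asymptotically, up to a constant factor.

## 3 Harris recurrence

We use the following classical facts (Bhattacharya (1978), Pinsky (1995)). A diffusion with smooth coefficients and positive definite diffusion matrix is either Harris recurrent or transient. In the transient case it eventually leaves every compact set, and its expected total time in each compact set is finite. Changing the coefficients on a compact set does not affect which case holds.

**Assumption 1** *The coefficients $\mu$ and $a$ are bounded and satisfy*

$$a=\frac{A}{\phi},\qquad \mu_i=\frac1{2\phi}\sum_j\partial_jA_{ij}, \tag{2}$$

*where $A$ is smooth, symmetric and positive definite, and $\phi$ is smooth and positive. Both $A^{-1}$ and $\phi$ grow at most polynomially.*

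Under Assumption 1 the generator is $\mathfrak Lf=(2\phi)^{-1}\operatorname{div}(A\nabla f)$, and the process is reversible with respect to $\phi\,dx$. Put

$$\langle f,g\rangle=\int fg\,\phi\,dx,\qquad \mathcal E(f)=\frac12\int\nabla f^{\top}A\nabla f\,dx,\qquad \mathcal R(R)=\sup_{0\ne f\in H^1_0(B_R)}\frac{\langle K,f\rangle^2}{\mathcal E(f)} .$$

The quantity $\mathcal R(R)$ plays the role of the electrical resistance between the unit ball and the sphere of radius $R$. The next two theorems follow from standard arguments. We record them in the form we need.

**Theorem 1 (Occupation and resistance)** *Let Assumption 1 hold and let $T$ be large.*

*(i) For each $r_0\in(0,1]$ there is a constant $C$ such that, for every bounded Borel $f\ge0$,*

$$\mathbf E\int_0^Tf(X_t)\,dt\le C\Big(\mathcal R(T^2)\langle f,1\rangle+\sup_{B_{2r_0}}f+e^{-T}\sup f\Big).$$

*(ii) $\mathbf P\big(L_T\ge c\,\mathcal R(T^c)\big)\ge c$.*

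*(iii) $X$ is Harris recurrent if and only if $\mathcal R$ is unbounded.*

**Theorem 2 (The scalar case)** *Let $d=1$. Every recurrent rational model satisfies $v(T)\ge c\log T$ for large $T$. For models defined over $\mathbb Q$, recurrence is decidable.*

## 4 A construction in dimension three and higher

Fix $d\ge3$. The input of the construction is a function

$$F(r)=\sum_{j=1}^J\alpha_j(r)\,e^{i\pi p_j(r)}, \tag{3}$$

where $\alpha_j$ and $p_j$ are real polynomials and $|F|$ is even. Sums of the form (3) make up a ring. It contains $\sin\pi p=\frac12\big(e^{i\pi(p-1/2)}+e^{i\pi(1/2-p)}\big)$ for every real polynomial $p$.

Let $n\ge1$ be any integer such that all $\alpha_j$ and $p_j$ have degree at most $2n$. Define

$$U(r)=(2+r^2)^n,\qquad \gamma=|F|^2+U^{-1},\qquad S(R)=\int_0^R\frac{dr}{\gamma(r)} .$$

We build a rational model that behaves like a scalar diffusion with scale function $S$.

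Write $x=(r,y)\in\mathbb R\times\mathbb R^{d-1}$ and $y_1+iy_2=\sqrt s\,e^{i\varphi}$. Set

$$\eta=U^{-3},\qquad\delta=U^{-22},\qquad \Pi(t)=\frac{\eta}{\eta^2+t^2},\qquad p_0=0,\qquad s_*=2J+2 .$$

The following functions of $(r,s)$ are concentrated in thin layers around integer values of $s$:

$$h=\sum_{j=1}^J(p_j-p_{j-1})\,\Pi(s-2j),\qquad g=\sum_{j=1}^J\alpha_j\,\Pi(s-2j-1),\qquad b=\Pi(s-1)+\Pi(s-s_*).$$

Introduce the vector fields

$$V_0=\partial_s+\tfrac12h\,\partial_\varphi,\qquad V=V_0+\delta g\cos(2\varphi)\,\partial_r,$$

and the quadratic form in $\nabla f$

$$Q(f)=\delta^{-2}(sVf)^2+\delta^{-2}b\,(\partial_\varphi f)^2+\delta^{-1}|\nabla_yf|^2+U^{-1}(\partial_rf)^2. \tag{4}$$

The model is given by (2), where the symmetric matrix $A$ and the density $\phi$ are defined by

$$\nabla f^{\top}A\nabla f=(1+|y|^2)^{-d}\,Q(f),\qquad \phi(x)=(1+|x|^2)^{55n}. \tag{5}$$

**Theorem 3 (Realization of oscillating scale functions)** *Equations (2) and (5) define a rational model satisfying Assumption 1. It is defined over $\mathbb Q$ if the polynomials $\alpha_j$ and $p_j$ are. It is null Harris recurrent if $S(\infty)=\infty$ and transient otherwise. For large $R$ and $T$,*

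$$c\,S(R^c)\le\mathcal R(R)\le C\,S(R), \tag{6}$$

$$c\,S(T^c)\le v(T)\le C\,S(T^2),\qquad \mathbf P\big(L_T\ge c\,S(T^c)\big)\ge c. \tag{7}$$

**Remark 1 (Intuition)** The first term in (4) moves the process quickly along the integral curves of $V$. These curves turn at the even layers and are displaced in the $r$ direction at the odd layers. A passage from $s=1$ to $s=s_*$ that starts at angle $\varphi_0$ changes $r$ by about $\pi\delta\operatorname{Re}\big(e^{2i\varphi_0}F(r)\big)$. The second term randomizes the angle at both ends of the passage. The effective conductance in the $r$ direction is therefore of order $|F|^2$, although no coefficient oscillates in $r$.

## 5 Asymptotics

Call $\psi:[1,\infty)\to[1,\infty)$ a **slow rate** if it is nondecreasing and unbounded and $\psi(T^2)\le C\psi(T)$. Such a rate is bounded by a power of $\log T$ for large $T$, and $\psi(T^\kappa)\asymp\psi(T)$ for every $\kappa>0$.

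Every function $\psi_0\to\infty$ dominates a slow rate. To see this, choose $T_1\ge2$ and $T_{j+1}\ge T_j^2$ with $\psi_0\ge j^2$ on $[T_j,\infty)$. Then $\psi(T)=1+\#\{j:T_j\le T\}$ is slow and $\psi=o(\psi_0)$.

For $\theta\in[0,1]$, let $X^\theta$ be the model of Section 4 with

$$F(r)=(2+r^2)\,(\sin\pi r+i\sin\pi\theta r),\qquad n=3 .$$

Its coefficients are polynomials of degree at most two in $\theta$, and $\phi$ does not depend on $\theta$.

**Theorem 4 (One family contains every slow rate)** *Let $d\ge3$.*

*(i) $X^\theta$ is Harris recurrent if and only if*

$$\sum_{q=1}^\infty\frac1{q^4\,\|q\theta\|}=\infty .$$

*In particular, it is recurrent for rational $\theta$ and transient for almost every $\theta$.*

*(ii) For every slow rate $\psi$, there is a dense set of $\theta$ for which $X^\theta$ is Harris recurrent and $v(T)\asymp\psi(T)$ as $T\to\infty$.*

*(iii) Let $\psi_0(T)\to\infty$. For a residual set of $\theta$, the process is Harris recurrent and*

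$$\liminf_{T\to\infty}\frac{v(T)}{\psi_0(T)}=0,\qquad\limsup_{T\to\infty}\frac{\log v(T)}{\log T}>0 .$$

*For these $\theta$, there is no regularly varying function $\ell$ such that $L_T/\ell(T)$ converges in law to a variable with values in $(0,\infty)$.*

**Remark 2** Remark 2 and Theorem 3 of BM assert a regularly varying normalization, with a Mittag-Leffler limit, for recurrent diffusions. For general coefficients, this is known to need an additional hypothesis (Höpfner and Löcherbach (2003)). Part (iii) shows that the hypothesis cannot be dropped even for reversible rational models in $\mathbb R^3$.

### 5.1 Estimating the drift vector and the diffusion matrix

Fix a slow rate $\psi$. Let $\theta$ be a parameter constructed in the proof of Theorem 4(ii), and let $(\mu,a)$ be the coefficients of $X^\theta$. Fix $x_*\ne0$ and $\beta>0$. Let $\mathcal H$ be the set of smooth functions $f\ge0$ that are supported in the unit ball about $x_*$ and have $\beta$-Hölder norm at most one. Let $e_1$ be the first coordinate vector.

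We call $\epsilon_T$ a **lower rate** for a quantity in a family of models if the following holds for some $c>0$ and all large $T$. Every estimator based on $(X_t)_{t\le T}$ has error at least $c\,\epsilon_T$ with probability at least $1/4$ under some model in the family.

**Theorem 5 (Lower bounds)** *Let $d\ge3$. All the models below are Harris recurrent.*

*(i) In the family $(\mu+fe_1,\,a)$, $f\in\mathcal H$, the drift at $x_*$ has lower rate $\psi(T)^{-\beta/(2\beta+d)}$.*

*(ii) In the family $(\mu,\,a+fI)$, $f\in\mathcal H$, the diffusion matrix at $x_*$ has lower rate $\psi(T)^{-\beta/(d-2)}$.*

*(iii) Let $\omega(x)=(1+|x|^2)^{-d}/\phi(x)$. In the family of rational models*

$$\big(\mu+\tfrac12a\nabla\log(1+\lambda\omega),\ a\big),\qquad\lambda\in[0,1],$$

*the parameter $\lambda$ has lower rate $\psi(T)^{-1/2}$.*

**Remark 3** The bounds allow continuous observation and knowledge of $\theta$, so they apply at every sampling frequency. For $\beta=2$, the exponent in (i) is the one given by the optimal bandwidth in Remark 11 of BM. Since $\psi$ may be arbitrarily slow, no deterministic convergence rate is valid across all recurrent rational models and their local perturbations. This remains true if the degrees of the coefficients are fixed, at the values used here, and the constants may depend on the model.

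### 5.2 Deciding recurrence

The slow rates above are encoded in a real number. Restricting attention to models with a finite description does not make the second curse quantifiable.

**Theorem 6 (Undecidability)** *Fix $d\ge3$.*

*(i) No algorithm decides whether a given rational model on $\mathbb R^d$, defined over $\mathbb Q$, is Harris recurrent.*

*(ii) There is no computable function $T^*:\mathbb N^2\to\mathbb N$ such that $v(T^*(l,m))\ge m$ for all $l,m$ and every recurrent model as in (i) that can be written with $l$ symbols.*

*(iii) No algorithm decides whether a possibly explosive diffusion on $\mathbb R^d$ is positive recurrent, given that $\mu$ and $a$ are polynomials over $\mathbb Q$ and $a\ge I$.*

**Remark 4** When $d=3$, the Riemannian metric $(\det A)A^{-1}$ is rational and has Dirichlet integral $2\mathcal E$. The proof therefore also shows that parabolicity of $\mathbb R^3$ with a rational metric, not necessarily complete, is undecidable.

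## 6 Conclusion

For rational models, the second curse does depend on the dimension. It is at worst logarithmic on the line, and from dimension three onward it admits no bound. The random normalization used by BM therefore cannot be replaced by a universal deterministic rate, and their identifying assumption cannot be checked by a general algorithm.

The examples have high degree, and the slow parameters form a Lebesgue null set. They delimit what can be proved under recurrence and are not proposed as empirical models. We do not know whether the same phenomena occur in the plane. The diffusion matrices of our rational models degenerate at infinity, and the case of bounded, uniformly elliptic coefficients is also open.

## 7 Appendix

**Proof of Theorem 1** Let $R\ge3$, let $\tau_R$ be the exit time from $B_R$, and put

$$\mathcal G_Rf(x)=\mathbf E^x\int_0^{\tau_R}f(X_t)\,dt .$$

Then $\mathcal G_Rf$ solves $\mathfrak L\mathcal G_Rf=-f$ in $B_R$ with zero boundary values. The operator $\mathcal G_R$ is symmetric for $\langle\cdot,\cdot\rangle$, and $\mathcal R(R)=\langle K,\mathcal G_RK\rangle$. For bounded $f\ge0$, Harnack's inequality (Gilbarg and Trudinger (2001), Theorems 8.17 and 8.18) gives

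$$\sup_{B_{r_0}}\mathcal G_Rf\le C\Big(\inf_{B_{r_0}}\mathcal G_Rf+\sup_{B_{2r_0}}f\Big), \tag{8}$$

with $C$ independent of $R$ and $f$.

Take $f=K$ and $r_0=1$. Since $\inf_{B_1}\mathcal G_RK\ge\inf_{B_1}\mathcal G_3K>0$, we obtain $\mathcal G_RK\asymp\mathcal R(R)$ on $B_1$. By the maximum principle, $\mathcal G_RK\le C\mathcal R(R)$ everywhere. For general $f$, it follows that

$$\inf_{B_{r_0}}\mathcal G_Rf\le C\langle K,\mathcal G_Rf\rangle=C\langle\mathcal G_RK,f\rangle\le C\mathcal R(R)\langle f,1\rangle .$$

Hence, by (8),

$$\mathcal G_Rf(0)\le C\Big(\mathcal R(R)\langle f,1\rangle+\sup_{B_{2r_0}}f\Big). \tag{9}$$

The coefficients are bounded, so $T\,\mathbf P(\tau_{T^2}\le T)\le Ce^{-T}$. Together with (9) this proves (i).

For (ii), let $Z=\int_0^{\tau_R}K(X_t)\,dt$. Then $\mathbf EZ\asymp\mathcal R(R)$, and the Markov property gives

$$\mathbf EZ^2\le2\,\mathbf EZ\,\sup\mathcal G_RK\le C(\mathbf EZ)^2 .$$

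By the Paley–Zygmund inequality, $\mathbf P(Z\ge c\mathcal R(R))\ge c$. Poincaré's inequality and the bound on $A^{-1}$ show that $\mathcal R(R)\le CR^C$. Applying (9) to $f=\mathbf 1_{B_R}$ then gives $\mathbf E\tau_R\le CR^C$. Thus $\mathbf P(\tau_R>T)\to0$ when $R=T^c$ with $c$ small, which proves (ii).

By (i) and (ii), $v$ is unbounded exactly when $\mathcal R$ is. This proves (iii). ∎

**Proof of Theorem 2** Write $2\mu(x)/a(x)=P(x)+\kappa/x+O(x^{-2})$ as $|x|\to\infty$, with $P$ a polynomial. Then (2) holds with $A(x)=\exp\int_0^x2\mu/a$ and $\phi=A/a$. The process is recurrent if and only if $\int dx/A$ diverges at both ends of the line.

If $P\ne0$, this means that $P$ has odd degree and negative leading coefficient. In that case $\phi$ is integrable and $v(T)\asymp T$ by the ergodic theorem.

If $P=0$, then $A\asymp|x|^\kappa$ at infinity, Assumption 1 holds, and recurrence means $\kappa\le1$. The function $f(x)=\log\big(R/\max(1,|x|)\big)$ then has $\mathcal E(f)\le C\log R$ on $B_R$. Hence $\mathcal R(R)\ge c\log R$, and Theorem 1(ii) gives $v(T)\ge c\log T$.

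Both $P$ and $\kappa$ are obtained by polynomial division, so the criterion is decidable. ∎

**Proof of Theorem 3** We bound the resistance from below with a corrected test function and from above with a dual flow. This is the usual variational method of homogenization theory (Jikov, Kozlov and Oleinik (1994)).

*Step 1: The coefficients.* In Cartesian coordinates,

$$\partial_\varphi=y_1\partial_{y_2}-y_2\partial_{y_1},\qquad sV=\tfrac12(y_1\partial_{y_1}+y_2\partial_{y_2})+\tfrac12sh\,\partial_\varphi+\delta g\,(y_1^2-y_2^2)\,\partial_r .$$

Thus $A$ is rational. Its denominators are products of $U$, $1+|y|^2$ and terms $1+U^6(s-j)^2$, each of which is at least one. It is defined over $\mathbb Q$ when the $\alpha_j$ and $p_j$ are. The last two terms of (4) give

$$A\ge(1+|y|^2)^{-d}\,U^{-1}I. \tag{10}$$

The polynomials $\alpha_j,p_j$ and their derivatives are $O(U)$. Moreover,

$$\Pi(s-j)\le CU^3(1+s)^{-2},\qquad|\partial_r\Pi|\le C\Pi,\qquad|\partial_s\Pi|\le U^3\Pi .$$

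Therefore

$$|g|+|h|+|\partial_rg|+|\partial_rh|\le CU^4(1+s)^{-2}, \tag{11}$$

and the integral of the left side over $s>0$ is $O(U)$. The coefficients of $sV$ are $O(U^4(1+|y|))$, and their first derivatives are $O(U^7(1+|y|))$. It follows that

$$|A|+|\nabla A|\le CU^{55}(1+|y|^2)^{1-d}. \tag{12}$$

Since $U^{55}\le C\phi$, both $a$ and $\mu$ are bounded. Hence the model is rational and satisfies Assumption 1.

*Step 2: The interference integral.* Define

$$\Phi(r,s)=\int_0^sh\,ds',\qquad G(r,s)=\int_0^sg\,e^{i\Phi}\,ds',\qquad\Psi=2\varphi-\Phi .$$

Then $V_0\Psi=0$. By Step 1,

$$|\partial_r\Phi|\le CU,\qquad|G|\le CU\min(1,s),\qquad|\partial_rG|\le CU^2 . \tag{13}$$

We have $\int_{\mathbb R}\Pi=\pi$ and $\int_{|t|\ge1/2}\Pi\le4\eta$. Summing the contributions of the even layers gives

$$\Phi=\pi p_j+O(U\eta)\qquad\text{for }|s-2j-1|\le\tfrac12 .$$

Consequently $G=O(U\eta)$ for $s\le\frac32$, and $G=\pi F+O(U^2\eta)$ for $s\ge s_*-\frac12$. Between these two ranges $b$ has integral $O(\eta)$. Since $U^2\eta=U^{-1}$,

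$$\int_0^\infty b\,|G|^2\,ds\le C\big(|F|^2+U^{-1}\big)=C\gamma . \tag{14}$$

We also record that $U^{-1}\le\gamma\le CU^2$ and $|\gamma'|\le CU^3$.

Below, $\zeta_0$ is a fixed smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

*Step 3: The lower bound in (6).* For $R\ge3$ put

$$f_0(r)=\int_{|r|}^\infty\frac{\zeta_0(t-1)\,\zeta_0(R+1-t)}{\gamma(t)}\,dt .$$

This function is constant on $[-1,1]$ and vanishes for $|r|\ge R+1$. Since $\gamma$ is even,

$$f_0(0)\ge S(R)-S(2)\ge cS(R),\qquad\int\gamma\,(f_0')^2\,dr\le2f_0(0),\qquad|f_0'|\le U,\qquad|f_0''|\le CU^5 .$$

Define the corrector $\chi=-\operatorname{Re}(Ge^{i\Psi})$. Because $V_0\Psi=0$ and $V_0G=ge^{i\Phi}$,

$$V_0\chi=-g\cos2\varphi . \tag{15}$$

We have $|\nabla_y\chi|^2=4s(\partial_s\chi)^2+s^{-1}(\partial_\varphi\chi)^2$. Hence (11) and (13) give

$$|\chi|\le CU,\qquad|\partial_r\chi|\le CU^2,\qquad|\partial_\varphi\chi|\le2|G|,\qquad|\nabla_y\chi|\le CU^5 .$$

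Let $f_1=f_0+\delta f_0'\chi$ and $E=\partial_r(\delta f_0'\chi)$, so that $|E|\le C\delta U^6$. By (15) the leading terms in $Vf_1$ cancel, leaving

$$Vf_1=\delta g\cos(2\varphi)\,E .$$

The four terms of $Q(f_1)$ are therefore bounded, in order, by

$$C\delta^2U^{20},\qquad4(f_0')^2\,b\,|G|^2,\qquad C\delta U^{12},\qquad2U^{-1}(f_0')^2+C\delta^2U^{12}.$$

Multiply by $(1+|y|^2)^{-d}$ and integrate, using $dy_1dy_2=\frac12ds\,d\varphi$, (14) and $\delta=U^{-22}$. This gives

$$\mathcal E(f_1)\le C\int\gamma\,(f_0')^2\,dr+C\int U^{-1}dr\le C\big(f_0(0)+1\big).$$

To obtain compact support, put $f_2=f_1\,\zeta_0(2-|y|/Y)$ with $Y\ge1$. The function $f_1$ vanishes for $|r|\ge R+1$ and is bounded by a power of $R$. The right side of (12) is integrable in $y$. Hence

$$\mathcal E(f_2)\le2\mathcal E(f_1)+CR^CY^{-2}.$$

Take $Y$ to be a large fixed power of $R$. Then $f_2$ is Lipschitz, is supported in $B_{R^C}$, and equals $f_0(0)$ on $B_1$. Therefore

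$$\mathcal R(R^C)\ge\frac{c\,f_0(0)^2}{f_0(0)+1}\ge c\,S(R).$$

*Step 4: The upper bound in (6).* Let

$$\zeta=\zeta_0\Big(\frac{s-1}\eta\Big)\,\zeta_0\Big(\frac{s_*-s}\eta\Big),\qquad G_1(r)=\int_0^\infty\zeta g\,e^{i\Phi}\,ds,\qquad\gamma_1=|G_1|^2+U^{-1}.$$

As in Step 2, $G_1=\pi F+O(U^{-1})$, so $\gamma_1\asymp\gamma$. The derivative $\partial_s\zeta$ is $O(1/\eta)$. It is supported on two intervals of length $\eta$, on which $b\ge1/(2\eta)$. Hence

$$\int\frac{(\partial_s\zeta)^2}{b}\,ds\le C. \tag{16}$$

Let $\Omega=\{y:s\le s_*,\ 0\le y_j\le1\text{ for }j\ge3\}$. This is a bounded convex set. Equip it with the measure

$$d\nu=\tfrac2\pi\,dy=\tfrac1\pi\,ds\,d\varphi\,dy_3\cdots dy_{d-1},$$

which has total mass $2s_*$. Define

$$m_0=\zeta\operatorname{Re}(G_1e^{i\Psi}),\qquad m_1=-\tfrac12(\partial_s\zeta)\operatorname{Im}(G_1e^{i\Psi}).$$

Both vanish unless $1\le s\le s_*$, and $V_0m_0+\partial_\varphi m_1=0$. The field $V_0$ is divergence free for $\nu$. Integration by parts thus gives $\int_\Omega(m_0V_0f+m_1\partial_\varphi f)\,d\nu=0$ for every smooth $f$. Equivalently,

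$$\int_\Omega m_0\,g\cos(2\varphi)\,\partial_rf\,d\nu=\delta^{-1}\int_\Omega\big(m_0Vf+m_1\partial_\varphi f\big)\,d\nu. \tag{17}$$

Integrating first in $\varphi$ shows that

$$\int_\Omega m_0\,g\cos2\varphi\,d\nu=\operatorname{Re}\Big(G_1\int\zeta g\,e^{-i\Phi}ds\Big)=|G_1|^2 .$$

Consequently the signed density

$$\rho=\frac1{\gamma_1}\Big(m_0\,g\cos2\varphi+\frac1{2s_*U}\Big)$$

has $\nu$-integral one for every $r$. Since $|\partial_r\zeta|\le C$, we have

$$|m_0|\le CU,\qquad|\partial_rm_0|\le CU^2,\qquad1/\gamma_1\le U,\qquad|(1/\gamma_1)'|\le CU^5 .$$

With (11), these bounds give $|\partial_r\rho|\le CU^{10}$.

Now let $f\in C_c^\infty(B_R)$, and put

$$\bar f(r)=\int_\Omega\rho f\,d\nu,\qquad\mathsf e(r)=\int_\Omega Q(f)\,d\nu .$$

Then $\int\mathsf e\,dr\le C\mathcal E(f)$. By (16), (17) and the Cauchy–Schwarz inequality,

$$\Big|\int_\Omega\rho\,\partial_rf\,d\nu\Big|\le\frac C{\gamma_1}\big(|G_1|+U^{-1/2}\big)\,\mathsf e^{1/2}\le C(\mathsf e/\gamma)^{1/2}.$$

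Here we used $|Vf|\le|sVf|$ on the support of $m_0$. Next, $\partial_r\rho$ has $\nu$-integral zero. Poincaré's inequality on $\Omega$ and the third term of (4) therefore give

$$\Big|\int_\Omega f\,\partial_r\rho\,d\nu\Big|\le CU^{10}(\delta\,\mathsf e)^{1/2}=CU^{-1}\mathsf e^{1/2}\le C(\mathsf e/\gamma)^{1/2}.$$

Adding the two bounds yields $\gamma\,(\bar f')^2\le C\mathsf e$. Since $\bar f(R)=0$, for $0\le r\le1$ we obtain

$$\bar f(r)^2\le S(R)\int_0^R\gamma\,(\bar f')^2\,dr\le C\,S(R)\,\mathcal E(f).$$

Finally, compare $\int_0^1\bar f\,dr$ with $\langle K,f\rangle/\langle K,1\rangle$. Each integrates $f$ against a fixed bounded function with compact support and integral one. By Poincaré's inequality on a fixed ball, they differ by at most $C\mathcal E(f)^{1/2}$. Hence $\langle K,f\rangle^2\le CS(R)\mathcal E(f)$, which completes the proof of (6).

The bounds (7) and the recurrence criterion follow from (6) and Theorem 1. Recurrence is null because $\int\phi=\infty$. ∎

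**Proof of Theorem 4** Let $r=q+t$, where $q\ge1$ is an integer and $|t|\le\frac12$. Since $\big|\,\|\theta r\|-\|q\theta\|\,\big|\le|t|$,

$$\gamma(r)\asymp q^4\big(t^2+\|q\theta\|^2+q^{-10}\big).$$

Integrating over $t$ gives

$$\int_{q-1/2}^{q+1/2}\frac{dr}{\gamma(r)}\asymp\sigma_q:=\frac1{q^4\|q\theta\|+q^{-1}} . \tag{18}$$

(i) By Theorem 3, recurrence is equivalent to $\sum\sigma_q=\infty$. Always $\sigma_q\le(q^4\|q\theta\|)^{-1}$. If $\sum\sigma_q<\infty$, then $q^4\|q\theta\|\to\infty$, and the two terms are comparable. This proves the criterion. For almost every $\theta$, the Borel–Cantelli lemma gives $\|q\theta\|\ge q^{-2}$ for all large $q$, so the series converges.

(ii) We construct the continued fraction of $\theta$. Denote its partial quotients by $u_k$ and the denominators of its convergents by $q_k$. Choose any finite initial string of partial quotients; this freedom gives density. Then continue with

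$$w_k=\psi(q_k)-\psi(q_{k-1}),\qquad u_{k+1}=1+\lfloor w_kq_k^3\rfloor .$$

Recall that $\|q_k\theta\|\asymp1/q_{k+1}$ and $q_{k+1}\asymp u_{k+1}q_k$. Since $w_k\le\psi(q_k)\le Cq_k$, we obtain

$$\sigma_{q_k}\asymp\frac1{q_k^4\|q_k\theta\|}\asymp w_k+q_k^{-3},\qquad q_{k+1}\le Cq_k^5 .$$

The integers $q$ with $\|q\theta\|\ge1/(2q)$ contribute at most $2\sum q^{-3}$ to $\sum\sigma_q$. By Legendre's theorem, every other $q$ has the form $jq_k$ with $\|q\theta\|\ge j\|q_k\theta\|$. For such $q$ we have $\sigma_q\le Cj^{-5}\sigma_{q_k}$. The $w_k$ telescope, so for $q_k\le R<q_{k+1}$,

$$\sum_{q\le R}\sigma_q\asymp1+\sum_{j\le k}\sigma_{q_j}\asymp\psi(q_k)\asymp\psi(R).$$

By (18), $S\asymp\psi$. Theorem 3 now gives recurrence, $\mathcal R\asymp\psi$ and $v\asymp\psi$.

(iii) Choose a slow rate $\psi=o(\psi_0)$. For each $R$, $S(R)$ is continuous in $\theta$. Hence the sets

$$\{\theta:S(R)<\psi(R)\text{ for infinitely many }R\in\mathbb N\},\qquad\{\theta:S(R)>R\text{ for infinitely many }R\in\mathbb N\}$$

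are $G_\delta$ sets. The first contains all transient parameters, so it is dense. The second contains the rationals, for which (18) gives $S(R)\ge cR^2$. Their intersection is therefore residual, and every $\theta$ in it is recurrent.

For such $\theta$, (7) gives $v(T)\le C\psi(T)$ along one sequence $T\to\infty$, and $\mathbf P(L_T\ge cT^c)\ge c$ along another. This proves the two displayed statements.

Suppose that $L_T/\ell(T)$ had a limit law on $(0,\infty)$. Then $\ell(T)\le C\psi(T)$ along the first sequence, and $\ell(T)\ge cT^c$ along the second. So $\log\ell(T)/\log T$ has no limit, and $\ell$ is not regularly varying. ∎

**Proof of Theorem 5** The models in (i) and (ii) agree with $X^\theta$ outside a compact set, so they are recurrent. The model in (iii) is obtained by multiplying both $A$ and $\phi$ by $1+\lambda\omega\in[1,2]$. The supremum defining $\mathcal R$ can be restricted to $f\ge0$, so $\mathcal R$ changes by a bounded factor. This model is therefore recurrent too.

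We use the two-point method (Tsybakov (2009), Chapter 2). If two path laws are within total variation distance $1/2$, then under one of them any estimator errs by at least half the separation with probability at least $1/4$.

Fix a smooth $\Theta\ge0$ supported in $B_1$ with $\Theta(0)=1$. For small $c_0$ and $\varepsilon\le1$, the function

$$f_\varepsilon(x)=c_0\,\varepsilon^\beta\,\Theta\big((x-x_*)/\varepsilon\big)$$

belongs to $\mathcal H$. Since $x_*\ne0$ and $\mathcal R\asymp\psi$, Theorem 1(i) gives, for small $\varepsilon$,

$$\mathbf E\int_0^{T+1}\mathbf 1\{|X_t-x_*|\le2\varepsilon\}\,dt\le C\big(\psi(T)\varepsilon^d+e^{-T}\big). \tag{19}$$

(i) Take $\varepsilon=\psi(T)^{-1/(2\beta+d)}$ and compare $f=0$ with $f=f_\varepsilon$. The matrix $a^{-1}$ is bounded near $x_*$. By Girsanov's theorem and (19), the Kullback–Leibler divergence is at most

$$Cc_0^2\,\varepsilon^{2\beta}\big(\psi(T)\varepsilon^d+e^{-T}\big)\le Cc_0^2 .$$

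For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/2$. The separation is $c_0\varepsilon^\beta$.

(ii) We use the fact that small balls are rarely hit, as Ribordy (2027) does for independent paths. The processes with $f=0$ and $f=f_\varepsilon$ coincide until they reach the ball of radius $\varepsilon$ about $x_*$. Having reached it, the unperturbed process stays within $2\varepsilon$ of $x_*$ for a time $c\varepsilon^2$ with probability at least $1/2$. By (19), the probability of reaching the ball by time $T$ is at most

$$C\big(\psi(T)\varepsilon^{d-2}+\varepsilon^{-2}e^{-T}\big).$$

This is below $1/2$ for large $T$ if $\varepsilon=c_1\psi(T)^{-1/(d-2)}$ with $c_1$ small. The separation is again of order $\varepsilon^\beta$.

(iii) We have $|\nabla\log(1+\lambda\omega)|\le C\lambda\omega$ and $\langle\omega^2,1\rangle<\infty$. By Girsanov's theorem and Theorem 1(i), the divergence between the parameters $0$ and $\lambda$ is at most

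$$C\lambda^2\,\mathbf E\int_0^T\omega(X_t)^2\,dt\le C\lambda^2\psi(T).$$

Take $\lambda=c_1\psi(T)^{-1/2}$ with $c_1$ small. ∎

**Proof of Theorem 6** By the Davis–Putnam–Robinson–Matiyasevich theorem, no algorithm decides whether a polynomial $D\in\mathbb Z[z_1,\dots,z_k]$ has an integer zero (Matiyasevich (1993)). From $D$ we construct a model that is recurrent exactly when such a zero exists. The unknowns are stored as digits of the single real variable $r$.

Let $\kappa\ge1$ be the degree of $D$, and let $D^*(z_0,\dots,z_k)$ be its homogenization. Fix an even integer $m>\kappa$. Put $M=(k+3)m$ and, for $0\le j\le k+1$,

$$M_j=M+jm,\qquad\Lambda=\prod_{j=0}^{k+1}M_j,\qquad P_j(r)=\frac\Lambda{M_j}\,r^{M_j},\qquad\xi_j(r)=r^m\sin2\pi P_j(r).$$

Define

$$H(r)=r^{2M}\sin^2\pi r+r^{2m-2}\sum_{j=0}^{k+1}\sin^2\pi P_j(r)+(\xi_0-6)^2+D^*(\xi_0,\dots,\xi_k)^2 .$$

This function is even and has the form (3), with polynomials over $\mathbb Q$ that can be computed from $D$.

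Write $r=q+t$ with $q$ a large integer. Let $t_j\in[-\frac12,\frac12)$ be congruent to $P_j(r)$ modulo one. Each $P_j(q)$ is an integer. If $t=O(q^{-M})$, Taylor's formula therefore gives

$$t_j=\Lambda q^{M_j-1}t-N_j+O(q^{-2m}),\qquad N_j\in\mathbb Z, \tag{20}$$

because $M_j-2M\le-2m$.

*Claim 1: If $D$ has no integer zero, then $H(r)>1$ for all large $r$.*

Suppose that $H(r)\le1$ for some large $r$, and let $q$ be the integer nearest to $r$. The first two terms of $H$ give $t=O(q^{-M})$ and $t_j=O(q^{1-m})$. For $0\le j\le k$, set $z_j=N_{j+1}-q^mN_j\in\mathbb Z$. By (20),

$$q^mt_j=z_j+t_{j+1}+O(q^{-m})=z_j+O(q^{1-m}).$$

In particular $z_j=O(q)$. Since $m\ge2$, expanding the sine gives

$$\xi_j=2\pi z_j+O(q^{1-m}).$$

The bound $|\xi_0-6|\le1$ now forces $z_0=1$. Consequently

$$D^*(\xi_0,\dots,\xi_k)=(2\pi)^\kappa D(z_1,\dots,z_k)+O(q^{\kappa-m}).$$

The left side has absolute value at most one and the error tends to zero. So the integer $D(z_1,\dots,z_k)$ vanishes, a contradiction.

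*Claim 2: If $D$ has an integer zero, then $H-\frac12$ has arbitrarily large zeros.*

Let $D(z_1,\dots,z_k)=0$, and put $z_0=1$ and $z_{k+1}=0$. Take $r=q+t$ with

$$t=\Lambda^{-1}q^{1-M}\sum_{i=0}^kz_i\,q^{-(i+1)m}.$$

Then $t=O(q^{1-M-m})$, and (20) gives $t_j=z_jq^{-m}+O(q^{-2m})$. As $q\to\infty$, the first two terms of $H$ tend to zero and $\xi_j\to2\pi z_j$. Hence

$$H(q+t)\to(2\pi-6)^2<\tfrac12 .$$

On the other hand, $H(q+\frac12)\to\infty$. The claim follows by continuity.

(i) Let $F=(2+r^2)(H-\frac12)$. From the degrees in (3), compute an integer $n_0$ with $|F'|\le C(2+r^2)^{n_0}$. Apply the construction of Section 4 with an admissible $n\ge2n_0$.

If $D$ has no integer zero, Claim 1 gives $F\ge r^2/2$ for large $r$, so $S(\infty)<\infty$.

If $D$ has an integer zero, let $r_1$ be a large zero of $F$ and put $u=2+r_1^2$. On an interval of length $u^{-n_0-n/2}$ about $r_1$ we have $\gamma\le Cu^{-n}$. This interval contributes at least $cu^{n/2-n_0}\ge c$ to $S$. By Claim 2 there are infinitely many disjoint such intervals, so $S(\infty)=\infty$.

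By Theorem 3, the model is recurrent exactly when $D$ has an integer zero. This proves (i).

(ii) For the models just constructed and integer $T$, the number $v(T)$ can be computed to any prescribed accuracy. Indeed, Tarski's decision procedure supplies a bound on the coefficients, and hence a ball that contains the path up to time $T$ with any prescribed probability. On that ball, Lipschitz constants for $\mu$ and $a^{1/2}$ can be computed, and the standard error bound for the Euler scheme applies.

Suppose that $T^*$ existed. A model of length $l$ would then be transient exactly when $v(T^*(l,j))<j$ for some $j$. We could search simultaneously for such a $j$ and for an integer zero of $D$. Exactly one search would succeed, which would decide whether $D$ has a zero. This is impossible.

(iii) Keep the matrix $A$ from (i). Let $\Delta\ge1$ be a common polynomial denominator of its entries, as in Step 1 of the proof of Theorem 3. Replace $\phi$ by

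$$\phi_1=\big(\Delta^2\,U\,(1+|x|^2)^d\big)^{-1}.$$

The coefficients (2) become polynomials over $\mathbb Q$, and (10) gives $a\ge I$. The new process is a time change of the old one, with clock $\int_0^t(\phi_1/\phi)(X_u)\,du$.

If the old process is recurrent, this clock diverges. The new process is then nonexplosive and recurrent, with the integrable invariant density $\phi_1$, so it is positive recurrent. If the old process is transient, so is the new one. Thus the new process is positive recurrent exactly when $D$ has an integer zero. ∎
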